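# OPTIMAL WEIGHTS AND SHARP LOWER BOUNDS FOR $W$-MAPPINGS OF A FINITE FAMILY OF PROJECTIONS, WITH AN APPLICATION TO VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study rules with fixed coefficients that merge $N$ metric projections in a Hilbert space into one mapping, evaluating each projection once. We measure a rule by the best constant $\Gamma$ bounding the largest squared residual by the decrease of the squared distance to a solution. For composition and averaging, $\Gamma$ has order $N$. For the $W$-mapping used by Dong and He, we find optimal weights and the exact minimum of $\Gamma$, which is $\sqrt{N/2}+1/2+o(1)$. Over all such rules, the minimum is the squared norm of the triangular truncation, which is asymptotic to $\pi^{-2}\log^2N$. For nonexpansive rules and $\kappa$-regular families, the same two asymptotic constants govern the best linear rate and the best error constant of the viscosity iteration, as $\kappa\to\infty$ and then $N\to\infty$. The orders $\sqrt N$ and $\log^2N$ persist for variational inclusions whose step sizes stay a fixed fraction below the usual upper limit.

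**Key words.** $W$-mapping, Variational inclusions, Convex feasibility, Lower bound, Triangular truncation.

**AMS Subject Classifications:** 47H05; 47H09; 47J25; 15A60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F(T)$ is the fixed point set of $T$, $d(x,C)$ is the distance from $x$ to $C$, and $N\ge2$. For $k=1,\dots,N$, let $M_k:H\to2^H$ be maximal monotone and let $A_k:H\to H$ be $\alpha_k$-inverse-strongly monotone, that is, $\langle A_kx-A_ky,x-y\rangle\ge\alpha_k\|A_kx-A_ky\|^2$. Consider the system

$$0\in A_ku+M_ku,\qquad k=1,\dots,N,\tag{1.1}$$

whose solution set $\Omega$ is assumed nonempty. The mappings

$$T_k=(I+\lambda_kM_k)^{-1}(I-\lambda_kA_k),\qquad0<\lambda_k\le2\alpha_k,\tag{1.2}$$

are nonexpansive, and $\Omega=\bigcap_kF(T_k)$. If $A_k=0$ and $M_k$ is the normal cone of a closed convex set $C_k$, then $T_k$ is the projection onto $C_k$ and (1.1) is the convex feasibility problem. The family is called *$\kappa$-regular* if $d(x,\Omega)\le\kappa\max_k\|x-T_kx\|$ for all $x\in H$.

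The $W$-mapping with weights $t_1,\dots,t_N\in[0,1]$ (see, e.g., [2, 7]) is given by

$$U_0=I,\qquad U_k=t_kT_kU_{k-1}+(1-t_k)I,\qquad W=U_N.\tag{1.3}$$

Dong and He [9] used it to solve (1.1) together with an equilibrium problem and a fixed point problem. For (1.1) alone, with constant weights and step sizes, their method reads

$$x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+((1-\beta)I-\epsilon_nB)Wx_n.\tag{1.4}$$

Here $f$ is an $\alpha$-contraction, $B\ge\bar\gamma I$ is bounded and self-adjoint, $0<\gamma<\bar\gamma/\alpha$, $\beta,\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$. They proved that $\{x_n\}$ converges strongly to the point $x^*\in\Omega$ with $\langle(B-\gamma f)x^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

Their argument rests on the identity $F(W)=\Omega$ [9, Lemma 2.11]. This identity does not tell us how to choose the weights, or whether nesting has any advantage. For a rule producing a mapping $V$ from $T_1,\dots,T_N$, its quantitative form is

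$$\max_k\|x-T_kx\|^2\le\Gamma\,\big(\|x-p\|^2-\|Vx-p\|^2\big),\qquad x\in H,\ p\in\Omega.\tag{1.5}$$

Let $\Gamma(V)$ be the least $\Gamma\ge0$ for which (1.5) holds for all families of $N$ projections in all Hilbert spaces, and let $\Gamma(V)=\infty$ if there is none.

Rates of convergence have been studied by Bauschke and Borwein [5], Deutsch and Hundal [8], Badea et al. [3], Reich and Zalas [16], Bauschke et al. [6] and Bargetz et al. [4]. These works treat cyclic, simultaneous and string-averaging methods. All general estimates for fixed rules and $\kappa$-regular families that we know of lose at least a factor of order $N$ per pass through the sets. Choosing the remotest set [5] or choosing sets at random [19] avoids this loss, but does not produce a fixed nonexpansive mapping. Recently, componentwise descent estimates and weight-dependent rates for $W$-mappings of countably many nonexpansive mappings were obtained in [18]. To our knowledge, neither the optimal weights nor the best possible dependence on $N$ has been determined.

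In this paper, we determine both. We also treat all *sweeps*, that is, all rules which evaluate each $T_k$ once and form affine combinations with fixed real coefficients. The results are as follows, where $\tau_N$ is the norm of the triangular truncation of $N\times N$ matrices.

| Rule | $\Gamma$ |
|---|---|
| $W$-mapping with all $t_k\le b<1$ | at least $b^{-N}/2$ |
| composition $T_N\cdots T_1$ | $N$ |
| mean $\frac1N\sum_kT_k$ | $(N+1)/2$ |
| best $W$-mapping | $\sqrt{N/2}+\frac12+o(1)$ |
| best sweep | $\tau_N^2\sim\pi^{-2}\log^2N$ |

Thus suitable weights improve on composition and averaging by a factor of order $\sqrt N$, and no weights do better. A different nesting reduces the loss to order $\log^2N$, and no sweep does better. Theorem 3.3 shows that these bounds also govern the long-run behaviour of the iterates $V^nx$ and of (1.4) for large $\kappa$. Corollary 3.4 extends the orders to (1.2) when $\lambda_k\le2(1-\nu)\alpha_k$ with $\nu>0$ fixed.

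Several of our tools come from elsewhere. Sweeps are modelled on the frugal splittings of Ryu [17], and the reduction to a quadratic form is in the spirit of performance estimation [10]. Oswald [14] used triangular truncation to study the Gauss–Seidel and SOR methods. The asymptotics of $\tau_N$ are due to Angelos et al. [1] and Mathias [13]. Square-root factorizations and singular value bounds for the triangular matrix appear, e.g., in [11]. Our dyadic construction follows the proof of the Rademacher–Menshov inequality.

## 2. Preliminaries

We write $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$, $\mathbf 1=\sum_ke_k$, and $\operatorname{osc}\xi=\max_k\xi_k-\min_k\xi_k$. For a symmetric matrix $E$ and $v\in H^N$, put $E[v]=\sum_{j,k}E_{jk}\langle v_j,v_k\rangle$. An inequality between such forms that holds for $H=\mathbb R$ holds for every $H$, by summing over coordinates.

Let $\Delta$ be the lower triangular matrix with columns $u_m=e_m+\dots+e_N$. Let $\tau_N$ be the norm of entrywise multiplication by $\Delta$ on the $N\times N$ matrices with the operator norm. Put

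$$h_N=\sum_{j=1}^N\frac1{2j-1}=\frac12\log N+O(1).$$

The following facts are known. The trace and Frobenius norms are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$.

**Lemma 2.1.** ([15, Chapter 8], [11], [12])

1. $\tau_N$ is the least $\tau$ such that $\Delta=XY$ for real matrices $X$ with rows of norm at most $\tau$ and $Y$ with columns of norm at most $1$.
2. The singular values of $\Delta$ are $s_j(\Delta)=\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)^{-1}\ge\frac{2N}{(2j-1)\pi}$.
3. $\|XY\|_1\le\|X\|_2\|Y\|_2$. If $Z-\Delta$ has rank at most $2$, then $\|Z\|_1\ge\sum_{j\ge3}s_j(\Delta)$.
4. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

**Definition 2.2.** A *sweep* is an array of real numbers $a_{kj}$, $1\le j<k\le N+1$. It assigns to $T_1,\dots,T_N$ the mapping $V$ given by

$$y_k=x+\sum_{j<k}a_{kj}(T_jy_j-x)\quad(1\le k\le N+1),\qquad Vx=y_{N+1}.\tag{2.1}$$

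We denote the sweep itself by $V$ as well. It is *admissible* if $V$ is nonexpansive for every family of projections. It is *convex* if $a_{kj}\ge0$ and $\sum_ja_{kj}\le1$ for all $k$.

A convex sweep of nonexpansive mappings is nonexpansive. The $W$-mapping is the convex sweep with $a_{k+1,k}=t_k$ and all other entries zero.

Given a sweep, let $L$ be the $N\times N$ lower triangular matrix with unit diagonal and $L_{kj}=-a_{kj}$ for $j<k$. Define

$$c_j=a_{N+1,j},\qquad L^Tw=c,\qquad D=\operatorname{diag}(w),\qquad E=DL+L^TD-cc^T,$$

$$\theta(V)=\inf\{E[\xi]:\xi\in\mathbb R^N,\ c^T\xi=0,\ \operatorname{osc}\xi=1\}.$$

For $x\in H$, put $v_k=x-T_ky_k$ and $r_k=y_k-T_ky_k$. By (2.1), $r=Lv$ and $x-Vx=\sum c_kv_k=\sum w_kr_k$.

**Lemma 2.3.** *If primes denote the quantities belonging to a second point $x'$, then*

$$\|x-x'\|^2-\|Vx-Vx'\|^2=E[v-v']+2\sum_kw_k\langle r_k-r_k',T_ky_k-T_ky_k'\rangle.\tag{2.2}$$

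*In particular, for $p\in\Omega$,*

$$\|x-p\|^2-\|Vx-p\|^2=E[v]+2\sum_kw_k\langle r_k,T_ky_k-p\rangle.\tag{2.3}$$

*Proof.* The left side of (2.2) equals $2\sum w_k\langle r_k-r_k',x-x'\rangle-\|\sum c_k(v_k-v_k')\|^2$. In the $k$th term substitute $x-x'=(v_k-v_k')+(T_ky_k-T_ky_k')$. For $x'=p$ we have $v'=r'=0$. □

**Lemma 2.4.** *A sweep is admissible if and only if $E$ is positive semidefinite. Moreover, $\Gamma(V)$ is the least $\Gamma\ge0$ such that*

$$\max_k\xi_k^2\le\Gamma E[\xi]\qquad\forall\xi\in\mathbb R^N.\tag{2.4}$$

*Hence $\Gamma(V)=\max_k(E^{-1})_{kk}$ if $E$ is positive definite, and $\Gamma(V)=\infty$ otherwise.*

*Proof.* Let $E$ be positive semidefinite. Then $w_k\ge0$, since $E_{kk}=2w_k-c_k^2$. Projections are firmly nonexpansive, so the sums in (2.2) and (2.3) are nonnegative. Thus $V$ is admissible. Since $d(x,C_k)\le\|v_k\|$, we also see that (2.4) implies (1.5).

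Conversely, fix $\xi\in\mathbb R^N$ and an orthonormal basis $e,e'$ of $\mathbb R^2$. For small $s>0$ consider the lines

$$C_k=\mathbb R\big(\cos(s\xi_k)e-\sin(s\xi_k)e'\big).\tag{2.5}$$

For $x=e$, induction on $k$ gives $y_k=e+O(s)e'+O(s^2)$ and $v_k=s\xi_ke'+O(s^2)$. The sum in (2.3) vanishes for $p=0$. Therefore

$$Ve=e-s(c^T\xi)e'+O(s^2),\qquad1-\|Ve\|^2=s^2E[\xi]+O(s^3),\tag{2.6}$$

while $d(e,C_k)=|\sin(s\xi_k)|$. Letting $s\to0$, we find that admissibility implies $E[\xi]\ge0$, and that (1.5) implies (2.4). □

For the composition, $E[\xi]=\xi_1^2+\sum_{k<N}(\xi_{k+1}-\xi_k)^2$, so $\Gamma=N$. For the mean, $E=\frac2NI-\frac1{N^2}\mathbf 1\mathbf 1^T$, so $\Gamma=(N+1)/2$. Both have $\theta=O(1/N)$, as shown by multiples of $(\min\{k,N-k\})_k$ and of $e_1-e_2$, respectively.

The next inequality is the obstruction shared by all sweeps.

**Lemma 2.5.** *Every sweep satisfies $E[u_m]\le1$ for $m=1,\dots,N$.*

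*Proof.* The first $m-1$ entries of $DLu_m$ vanish, so $u_m^TDLu_m=\mathbf 1^TDLu_m=c^Tu_m$. Hence $E[u_m]=2c^Tu_m-(c^Tu_m)^2\le1$. □

**Lemma 2.6.** *Let $V$ be a convex sweep with $\Gamma=\Gamma(V)<\infty$. For every $\kappa$-regular family of projections and every $x\in H$,*

$$d(Vx,\Omega)\le\Big(1-\frac1{\Gamma(\kappa+\sqrt2)^2}\Big)d(x,\Omega).$$

*Proof.* The off-diagonal entries of $E$ are nonpositive, so $G=E^{-1}$ is entrywise nonnegative. Hence

$$(\xi_j-\xi_k)^2\le(G_{jj}+G_{kk}-2G_{jk})E[\xi]\le2\Gamma E[\xi].$$

For every probability vector $(\pi_k)$ it follows that

$$\sum_k\pi_k\Big(\xi_k-\sum_j\pi_j\xi_j\Big)^2\le\frac14(\operatorname{osc}\xi)^2\le\frac\Gamma2E[\xi].\tag{2.7}$$

The inequality between the outer terms extends to $H^N$.

Let $z$ and $R$ be the centre and radius of the smallest ball containing the points $T_ky_k\in C_k$. The centre is a convex combination $z=\sum\pi_kT_ky_k$ of those points which lie at distance $R$ from it. So (2.7) gives $R^2\le\Gamma E[v]/2$. Also $\|x-z\|^2\le\max_k\|v_k\|^2\le\Gamma E[v]$. Regularity at $z$ yields

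$$d(x,\Omega)\le\|x-z\|+\kappa R\le(\kappa+\sqrt2)\sqrt{\Gamma E[v]/2}.$$

By (2.3) with $p=P_\Omega x$, we have $d(Vx,\Omega)^2\le d(x,\Omega)^2-E[v]$. It remains to use $\sqrt{1-2y}\le1-y$. □

**Lemma 2.7.** *Let $V$ be admissible, $c^T\xi=0$ and $\operatorname{osc}\xi=1$. For every large $\kappa$ there is a $\kappa$-regular family of projections onto subspaces of $\mathbb R^2$, with $\Omega=\{0\}$, for which $V$ has an eigenvalue $\rho\in(0,1]$ satisfying*

$$1-\rho\le(2E[\xi]+o(1))\kappa^{-2}\qquad(\kappa\to\infty).$$

*Proof.* Put $\sigma=c^T\mathbf 1$. If $\sigma=0$, the choice $C_k=\{0\}$ gives $V=I$.

Let $\sigma\ne0$, and take the lines (2.5) with $\sin(s/2)=1/\kappa$. Two of them meet at the angle $s$, so $\Omega=\{0\}$ and the family is $\kappa$-regular. In the basis $e,e'$, the matrix of $V$ is $\operatorname{diag}(1,1-\sigma)+O(s)$. By (2.6),

$$V_{21}=O(s^2),\qquad V_{11}=1-\tfrac12s^2E[\xi]+O(s^3).$$

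The eigenvalue $\rho$ near $1$ is simple, hence real, and $(\rho-V_{11})(\rho-V_{22})=V_{12}V_{21}=O(s^3)$. Since $\rho-V_{22}\to\sigma$, we obtain $\rho=V_{11}+O(s^3)$. Finally, $s\sim2/\kappa$, and $\rho\le1$ by admissibility. □

**Lemma 2.8.** *Let $\{x_n\}$ be generated by (1.4) with a nonexpansive mapping $V$ in place of $W$, and let $\epsilon_{n+1}/\epsilon_n\to1$.*

(i) *If $F(V)=\Omega$ and $d(Vx,\Omega)\le\rho\,d(x,\Omega)$ for all $x$, where $0\le\rho<1$, then*

$$(1-\beta)\limsup_n\frac{d(x_n,\Omega)}{\epsilon_n}\le\frac{\|\gamma f(x^*)-Bx^*\|}{1-\rho}.$$

(ii) *Let $V$ be linear, with $Vu=\rho u$, $\|u\|=1$ and $0<\rho\le1$. For $B=I$, $\gamma=1$, $f\equiv u$ and $x_1=u$, we have $(1-\beta)\|x_n\|/\epsilon_n\to(1-\rho)^{-1}\in(1,\infty]$.*

*Proof.* (i) We have $x_n\to x^*$ by [9, Theorem 3.1], applied with $S_n=V$, the zero bifunction, one trivial inclusion and constant parameters. Since $d(\cdot,\Omega)$ is convex and $1$-Lipschitz,

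$$d(x_{n+1},\Omega)\le(\beta+(1-\beta)\rho)\,d(x_n,\Omega)+\epsilon_n\|\gamma f(x_n)-BVx_n\|.$$

Dividing by $\epsilon_{n+1}$ gives a linear recursive inequality whose coefficient tends to $\beta+(1-\beta)\rho<1$. The claim follows.

(ii) Here $x_n=b_nu$ with $b_{n+1}=\epsilon_n+(\beta+(1-\beta-\epsilon_n)\rho)b_n$. If $\rho<1$, divide by $\epsilon_{n+1}$ as before. If $\rho=1$, then $b_n\equiv1$. □

## 3. Main results

Define $Q_0=1$ and $Q_k=\frac13\big(Q_{k-1}+2\sqrt{Q_{k-1}^2+3}\big)$. This sequence is increasing, and $Q_k$ is the positive root of

$$4Q_k^2-(Q_{k-1}+Q_k)^2=4.\tag{3.1}$$

**Theorem 3.1.** *For $W$-mappings of $N$ projections, the following hold.*

(i) *The minimum of $\Gamma(W)$ over all weights in $[0,1]$ is*

$$\Gamma_N=\frac{1+Q_{N-1}}2=\sqrt{\frac N2}+\frac12+O\Big(\frac{\log N}{\sqrt N}\Big).$$

*It is attained at*

$$t_k=\frac{Q_{k-1}+Q_k}{Q_k+Q_{k+1}}\quad(k\le N-2),\qquad t_{N-1}=\frac{Q_{N-2}+Q_{N-1}}{2(1+Q_{N-1})},\qquad t_N=1.\tag{3.2}$$

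(ii) *Uniformly in the weights, $\theta(W)\le(1+o(1))(2N)^{-1/2}$ as $N\to\infty$.*

(iii) *If all $t_k\le b$, where $0<b<1$, then $\Gamma(W)\ge b^{-N}/2$ and $\theta(W)\le2b^N$.*

*Proof.* We have $c=t_Ne_N$ and $w_k=t_kt_{k+1}\cdots t_N$. The matrix $E$ is tridiagonal, with

$$E_{kk}=2w_k,\quad E_{k,k+1}=-w_k\quad(k<N),\qquad E_{NN}=2w_N-w_N^2\le1.\tag{3.3}$$

The test vector $\xi=e_1$ proves (iii).

**Step 1.** The weights (3.2) give $\Gamma(W)\le\Gamma_N$.

They lie in $(0,1]$, and they give $w_N=1$ and

$$\Gamma_Nw_k=\tfrac14(Q_{k-1}+Q_k)=\tfrac12\sqrt{Q_k^2-1}\qquad(k<N).$$

Put $\varrho_k=\sqrt{(Q_k-1)/(Q_k+1)}$. Comparing coefficients with (3.3), we find

$$\Gamma_NE[\xi]=\xi_1^2+\sum_{k<N}\frac{(\xi_{k+1}-\varrho_k\xi_k)^2}{1-\varrho_k^2}.$$

By the Cauchy–Schwarz inequality, $\xi_{k+1}^2\le\xi_k^2+(\xi_{k+1}-\varrho_k\xi_k)^2/(1-\varrho_k^2)$. Hence (2.4) holds with $\Gamma=\Gamma_N$.

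**Step 2.** All weights give $\Gamma:=\Gamma(W)\ge\Gamma_N$.

We may assume that $E$ is positive definite, so that all $w_k>0$. Let $G=E^{-1}$ and $g_k=G_{kk}\le\Gamma$. Put $q_0=q_N=1$ and $q_k=1+2w_kG_{k,k+1}$ for $0<k<N$. The equation $(EG)_{kk}=1$ reads

$$2E_{kk}g_k=q_{k-1}+q_k.\tag{3.4}$$

Fix $0<k<N$. The inverse of the principal block of $G$ on $\{k,k+1\}$ is a Schur complement of $E$. Since $E$ is tridiagonal, the off-diagonal entry of this complement is still $-w_k$. Thus

$$G_{k,k+1}=w_k(g_kg_{k+1}-G_{k,k+1}^2)>0.$$

Consequently $q_k>1$ and $q_k^2-1=4w_k^2g_kg_{k+1}$. Together with (3.4), this gives

$$\frac{g_{k+1}}{g_k}=\frac{4(q_k^2-1)}{(q_{k-1}+q_k)^2}.\tag{3.5}$$

Define $\phi_j=\Gamma q_j/g_{j+1}\ge q_j$ for $0\le j<N$. We claim that

$$4\phi_k^2-(\phi_{k-1}+\phi_k)^2\ge4.\tag{3.6}$$

Put $u=q_{k-1}/q_k$, $y=\phi_{k-1}/\phi_k$ and $R=4-(1+y)^2$. The claim is that $R\phi_k^2\ge4$. By (3.5),

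$$y=\frac{4u}{(1+u)^2}\,(1-q_k^{-2})\in(0,1).$$

Hence $R\ge1-y^2>0$ and

$$\frac4{q_k^2}=4-\frac{y(1+u)^2}u=R+(u-y)\Big(\frac1u-y\Big).$$

If $u\le y$, the last term is nonpositive, so $R\phi_k^2\ge Rq_k^2\ge4$. If $u>y$, that term is at most $(u/y-1)(1-y^2)\le(u/y-1)R$. In this case $4/q_k^2\le R(u/y)^2$, while $\phi_k=\phi_{k-1}/y\ge q_ku/y$. This proves (3.6).

By (3.6), $\phi_k\ge\frac13\big(\phi_{k-1}+2\sqrt{\phi_{k-1}^2+3}\big)$. Since $\phi_0\ge1$, induction gives $\phi_{N-1}\ge Q_{N-1}$. Now (3.3) and (3.4) with $k=N$ yield

$$2\Gamma\ge2\Gamma E_{NN}=\frac{\Gamma(1+q_{N-1})}{g_N}\ge1+\phi_{N-1}\ge2\Gamma_N.$$

**Step 3.** $Q_k^2=2k+O(\log k)$, which completes the proof of (i).

Equation (3.1) gives

$$Q_k-Q_{k-1}=\frac4{3Q_k+Q_{k-1}}\le\frac1{Q_{k-1}}\le1,\qquad Q_k^2-Q_{k-1}^2=2-\tfrac12(Q_k-Q_{k-1})^2.$$

Hence $Q_k^2\ge1+3k/2$, and then $Q_k^2-Q_{k-1}^2=2+O(1/k)$.

**Step 4.** Assertion (ii) holds.

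Put $w_0=0$, so that $0=w_0\le w_1\le\dots\le w_N\le1$. If $\xi_N=0$, then $c^T\xi=0$ and

$$E[\xi]=\sum_{k<N}w_k(\xi_{k+1}-\xi_k)^2+\sum_{k<N}(w_k-w_{k-1})\xi_k^2.\tag{3.7}$$

For large $N$ let

$$m=\lfloor N^{1/4}\rfloor,\quad n=\lfloor N/m\rfloor,\quad\ell=\lceil N^{2/3}\rceil,\quad\eta=\Big(\sum_{l=1}^{m-1}(2-1/l)\Big)^{-1}\sim\frac1{2m}.$$

Put $\omega_i=w_{in}$. For $1\le i\le m$, call the block $\{(i-1)n+1,\dots,in\}$ *good* if $\omega_i(\omega_i-\omega_{i-1})\le\eta$, and *bad* otherwise.

Across a bad block, $\omega^2$ increases by more than $\eta$. So the $l$th bad block has $\omega_i^2>l\eta$. Since $0\le\omega_{i-1}<\omega_i-\eta/\omega_i$, it even satisfies

$$\omega_i^2-\omega_{i-1}^2>2\eta-\eta^2/\omega_i^2>\eta(2-1/l).$$

If there were $m-1$ bad blocks, we would get $\omega_m^2>1$. Hence at least two blocks are good.

For a good block put $a=1+2\omega_i\sqrt{n/\eta}$, $\varrho=(a-1)/(a+1)$ and $\psi_j=\max\{\varrho^{|j|}-\varrho^\ell,0\}$ for $j\in\mathbb Z$, where $0^0=1$. Since $a=O(\sqrt N)$, we have $\psi_0=1-o(1)$. Summing geometric series gives

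$$\sum_j(\psi_{j+1}-\psi_j)^2\le\frac2a,\qquad\sum_j\psi_j^2\le\frac{a+1}2.$$

There are $n-2\ell$ translates $\xi_k=\psi_{k-k_0}$ with $k_0-\ell$ and $k_0+\ell$ in the block. By (3.7), the mean of $E[\xi]$ over them is at most

$$\frac{2\omega_i}a+\frac{(\omega_i-\omega_{i-1})(a+1)}{2(n-2\ell)}\le\sqrt{\frac\eta n}+\frac{1+\sqrt{\eta n}}{n-2\ell}=(1+o(1))\sqrt{\frac2N}.$$

Choose a translate obeying this bound in each of two good blocks, and let $\xi$ be their difference. Both translates vanish at the ends of their blocks. Thus $\xi_N=0$, $\operatorname{osc}\xi=2-o(1)$ and $E[\xi]\le(2+o(1))\sqrt{2/N}$. Dividing $\xi$ by $\operatorname{osc}\xi$ proves (ii). □

Theorem 3.1 of [9] requires $t_N<1$. By continuity of $E$, the infimum of $\Gamma(W)$ under this restriction is again $\Gamma_N$.

**Theorem 3.2.** *For sweeps of $N$ projections, the following hold.*

(i) *The minimum of $\Gamma(V)$ over all sweeps is $\tau_N^2$, and $\tau_N\ge\frac2\pi h_N$.*

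(ii) *The convex sweep*

$$y_k=\frac x{2k-1}+\sum_{j<k}\frac{2\,T_jy_j}{4(k-j)^2-1}\quad(k\le N),\qquad Vx=\frac1{1+h_N}\Big(x+\sum_{j=1}^N\frac{T_jy_j}{2(N-j)+1}\Big)\tag{3.8}$$

*satisfies $\Gamma(V)\le(1+h_N)\big(2+\frac4{\pi^2}h_N\big)=\pi^{-2}\log^2N+O(\log N)$.*

(iii) *If $N\ge3$, every admissible sweep satisfies $\theta(V)\le\frac{\pi^2}8\big(h_N-\frac43\big)^{-2}$.*

*Proof.* **Step 1.** Every sweep has $\Gamma(V)\ge\tau_N^2\ge(2h_N/\pi)^2$.

We may assume that $E$ is positive definite. Write $\Delta=XY$ with $X=E^{-1/2}$ and $Y=E^{1/2}\Delta$. The rows of $X$ have squared norms $(E^{-1})_{kk}\le\Gamma(V)$. By Lemma 2.5, the columns of $Y$ have squared norms $E[u_m]\le1$. Lemma 2.1 gives $\tau_N^2\le\Gamma(V)$, and also $N\tau_N\ge\|\Delta\|_1\ge2Nh_N/\pi$.

**Step 2.** Some sweep has $\Gamma(V)\le\tau_N^2$.

Take an optimal factorization $\Delta=XY$ as in Lemma 2.1. Add a nonnegative diagonal matrix to $Y^TY$ to obtain a matrix $K$ with unit diagonal, and put $E'=\Delta^{-T}K\Delta^{-1}$. Then $E'[u_m]=1$ for all $m$. Since $\xi=XY\Delta^{-1}\xi$, we have $\xi_k^2\le\tau_N^2E'[\xi]$. In particular, $E'$ is positive definite.

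It remains to realize $E'$ by a sweep. Let $Z$ be the lower triangular matrix with $Z+Z^T=E'+e_Ne_N^T$, and let $D'$ be its diagonal part, which is invertible. Consider the sweep with $L=(D')^{-1}Z$ and $c=e_N$. For all $m$,

$$\mathbf 1^TZu_m=u_m^TZu_m=\tfrac12(E'[u_m]+1)=1=c^Tu_m.$$

The $u_m$ form a basis, so $L^TD'\mathbf 1=Z^T\mathbf 1=c$. Hence $D=D'$ and $E=E'$. This proves (i).

**Step 3.** Assertion (ii) holds.

The identity $\sum_{m=1}^n\frac2{4m^2-1}=1-\frac1{2n+1}$ shows that (3.8) is a convex sweep with $w_k=1/(1+h_N)$ for all $k$. Put

$$S=E+cc^T=\frac{L+L^T}{1+h_N}.$$

The matrix $L+L^T$ is Toeplitz with symbol

$$2-4\sum_{m\ge1}\frac{\cos m\varphi}{4m^2-1}=\frac\pi2\,|1-e^{i\varphi}|.$$

Given $\xi\in\mathbb R^N$, expand $(1-z)^{1/2}\sum_k\xi_kz^k=\sum_{k\ge1}\zeta_kz^k$. Parseval's identity gives $(L+L^T)[\xi]=\frac\pi2\sum_k\zeta_k^2$.

On the other hand, $\xi_k=\sum_{j=0}^{k-1}b_j\zeta_{k-j}$ with $b_j=4^{-j}\binom{2j}j$, and $b_j^2\le1/(\pi j)$ for $j\ge1$. Hence $\xi_k^2\le(1+\frac2\pi h_N)\sum_j\zeta_j^2$. So $S$ is positive definite and

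$$(S^{-1})_{kk}\le\tfrac2\pi(1+h_N)\big(1+\tfrac2\pi h_N\big).$$

By Lemma 2.1, $S^{-1}$ is entrywise nonnegative. Since $S\mathbf 1\ge c\ge0$ entrywise, we obtain $0\le S^{-1}c\le\mathbf 1$. Therefore $c^TS^{-1}c\le c^T\mathbf 1=h_N/(1+h_N)<1$. It follows that $E=S-cc^T$ is positive definite, and the Sherman–Morrison formula gives

$$(E^{-1})_{kk}=(S^{-1})_{kk}+\frac{(S^{-1}c)_k^2}{1-c^TS^{-1}c}\le(S^{-1})_{kk}+1+h_N.$$

Lemma 2.4 now yields (ii).

**Step 4.** Assertion (iii) holds.

Put $\mu=\frac2\pi(h_N-\frac43)>0$. For $0<\eta<1$ let $E_\eta=(1-\eta)E+\eta\Delta^{-T}\Delta^{-1}$. By Lemmas 2.4 and 2.5, this matrix is positive definite and $E_\eta[u_m]\le1$. Set $X=E_\eta^{-1/2}$ and $Y=E_\eta^{1/2}\Delta$, so that $\|Y\|_2^2\le N$.

Let $P$ and $\Pi$ be the orthogonal projections onto $(Xc)^\perp$ and $\mathbf 1^\perp$. The matrix $\Pi XPY$ differs from $XY=\Delta$ by a matrix of rank at most $2$. By Lemma 2.1,

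$$N\mu\le\|\Pi XPY\|_1\le\sqrt N\,\|\Pi XP\|_2.$$

The vectors $z_k=PXe_k$ are the rows of $XP$, so

$$\sum_{j,k}\|z_j-z_k\|^2=2N\|\Pi XP\|_2^2\ge2N^2\mu^2.$$

Choose $j,k$ with $\|z_j-z_k\|^2\ge2\mu^2$, and put $\xi=X(z_j-z_k)/\|z_j-z_k\|^2$. Then

$$c^T\xi=0,\qquad\xi_j-\xi_k=1,\qquad(1-\eta)E[\xi]\le E_\eta[\xi]\le\frac1{2\mu^2}.$$

As $\operatorname{osc}\xi\ge1$, we get $(1-\eta)\theta(V)\le1/(2\mu^2)$. Let $\eta\to0$. □

We now pass from one step to the whole iteration. Fix $\beta$ and $\{\epsilon_n\}$ as in (1.4), with $\epsilon_{n+1}/\epsilon_n\to1$. For an admissible sweep $V$ and $\kappa\ge1$, let $Z_V(\kappa)$ denote either of the following quantities. In both, the supremum also runs over all Hilbert spaces and all $\kappa$-regular families of $N$ projections.

- (Z1) The supremum of $\big(1-\limsup_nd(V^nx,\Omega)^{1/n}\big)^{-1}$ over all $x$.
- (Z2) The supremum of $(1-\beta)\limsup_nd(x_n,\Omega)/\epsilon_n$ over all sequences (1.4), with $V$ in place of $W$, whose data satisfy $\|\gamma f(x^*)-Bx^*\|\le1$.

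**Theorem 3.3.** *The following hold for both (Z1) and (Z2), where the terms $o(1)$ depend only on $N$ and vanish as $N\to\infty$.*

(i) *Every $W$-mapping satisfies*

$$\liminf_{\kappa\to\infty}\frac{Z_W(\kappa)}{\kappa^2}\ge(1-o(1))\sqrt{\frac N2}.$$

*The weights (3.2) give $Z_W(\kappa)\le(1+o(1))\sqrt{N/2}\,(\kappa+\sqrt2)^2$ for all $\kappa\ge1$.*

(ii) *Every admissible sweep satisfies*

$$\liminf_{\kappa\to\infty}\frac{Z_V(\kappa)}{\kappa^2}\ge(1-o(1))\frac{\log^2N}{\pi^2}.$$

*The sweep (3.8) gives $Z_V(\kappa)\le(1+o(1))\,\pi^{-2}(\log N)^2(\kappa+\sqrt2)^2$ for all $\kappa\ge1$.*

*The lower bounds hold already for subspaces of $\mathbb R^2$.*

*Proof.* Start the iteration at the eigenvector given by Lemma 2.7. This lemma and Lemma 2.8(ii) give $\liminf_\kappa Z_V(\kappa)/\kappa^2\ge1/(2\theta(V))$.

If $V$ is convex and $\Gamma(V)<\infty$, then $F(V)=\Omega$ by (1.5). Lemmas 2.6 and 2.8(i) then give $Z_V(\kappa)\le\Gamma(V)(\kappa+\sqrt2)^2$. Now apply Theorems 3.1 and 3.2. □

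The same argument shows that, for large $\kappa$, the quantity $Z_V(\kappa)/\kappa^2$ has order $N$ for the composition and for the mean. For a $W$-mapping with all $t_k\le b$, its lower limit is at least $b^{-N}/4$.

Finally we return to variational inclusions.

**Corollary 3.4.** *Fix $0<\nu<1$. Let $\Gamma^\nu(V)$ be the best constant in (1.5) over all families (1.2) with $\lambda_k\le2(1-\nu)\alpha_k$. Then $\Gamma^\nu(V)\ge\Gamma(V)$ for every sweep, and $\Gamma^\nu(V)\le4\Gamma(V)/\nu$ for every convex sweep. Hence the optimal value of $\Gamma^\nu$ has order $\sqrt N$ among $W$-mappings and order $\log^2N$ among all sweeps.*

*If such a family is $\kappa$-regular, $V$ is convex with $\Gamma(V)<\infty$, and $\epsilon_{n+1}/\epsilon_n\to1$, then (1.4) with $V$ in place of $W$ satisfies*

$$\limsup_n\frac{d(x_n,\Omega)}{\epsilon_n}\le\frac{8\,\Gamma(V)\,\kappa^2}{\nu(1-\beta)}\,\|\gamma f(x^*)-Bx^*\|.$$

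*Proof.* Projections belong to this class, so $\Gamma^\nu\ge\Gamma$. Let $V$ be convex with $\Gamma(V)<\infty$, and let $p\in\Omega$. We have $r_k/\lambda_k-A_ky_k\in M_k(T_ky_k)$ and $-A_kp\in M_kp$. With $g=A_ky_k-A_kp$, monotonicity gives

$$2\langle r_k,T_ky_k-p\rangle\ge2\lambda_k\langle g,y_k-p-r_k\rangle\ge2\lambda_k\big(\alpha_k\|g\|^2-\|g\|\|r_k\|\big)\ge-(1-\nu)\|r_k\|^2.$$

By convexity of the squared norm,

$$2\langle r_k,v_k\rangle\ge\|r_k\|^2+\|v_k\|^2-\sum_{j<k}a_{kj}\|v_j\|^2,\qquad\Big\|\sum_jc_jv_j\Big\|^2\le\sum_jc_j\|v_j\|^2.$$

Since $w_j=c_j+\sum_{j<k\le N}w_ka_{kj}\ge0$, these inequalities imply $E[v]\ge\sum w_k\|r_k\|^2$. Thus (2.3) yields

$$\|x-p\|^2-\|Vx-p\|^2\ge\nu E[v].$$

Moreover, $\|x-T_kx\|\le\|v_k\|+\|y_k-x\|\le2\max_j\|v_j\|\le2\sqrt{\Gamma(V)E[v]}$. This proves $\Gamma^\nu\le4\Gamma/\nu$.

For a $\kappa$-regular family it follows that $d(Vx,\Omega)\le\big(1-\nu/(8\Gamma(V)\kappa^2)\big)d(x,\Omega)$. Lemma 2.8(i) completes the proof. □

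**Remark 3.5.** The sweep (3.8) stores $N$ vectors. The order $\log^2N$ can also be reached with $O(\log N)$ stored vectors and $O(N)$ vector operations, by balancing the nesting in (1.3).

Let $d=\lceil\log_2N\rceil$ and $t=d/(d+1)$. Split $\{1,\dots,N\}$ recursively into nearly equal halves. For an interval $J$ with left half $J'$ and right half $J''$, put

$$V_J=tV_{J''}V_{J'}+(1-t)I,\qquad V_{\{k\}}=T_k.$$

Then $V=V_{\{1,\dots,N\}}$ is a convex sweep with $\Gamma(V)\le3d(d+1)$.

To see this, let $m_J$ be the input minus the output of $V_J$ in the evaluation of $Vx$. Let $\delta_J$ be the corresponding decrease of $\|\cdot-p\|^2$. Then $\delta_{\{k\}}\ge\|m_{\{k\}}\|^2$, and $\delta_J=t(\delta_{J'}+\delta_{J''})+\|m_J\|^2/d$ for the other intervals. As $t^d>1/3$, we get

$$\|x-p\|^2-\|Vx-p\|^2\ge\frac1{3d}\sum_J\|m_J\|^2.$$

The vector $v_k$ is the sum of $m_{\{k\}}$ and the at most $d$ vectors $m_{J'}$ for which $k\in J''$. The Cauchy–Schwarz inequality gives the bound.

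**Remark 3.6.** For $W$-mappings, the restriction $\nu>0$ in Corollary 3.4 is necessary. If $\lambda_k=2\alpha_k$ is allowed, the constant in (1.5) is at least $N$ for all weights.

Indeed, every rotation $T$ of $\mathbb R^2$ has the form (1.2) with $M=0$, $A=(I-T)/2$, $\alpha=1$ and $\lambda=2$. For rotations, (1.3) gives

$$\|x\|^2-\|Wx\|^2=\sum_kw_k(1-t_k)\|v_k\|^2.$$

With $w_{N+1}=1$ we have $w_k(1-t_k)\le w_{k+1}-w_k$, so some $k$ has $w_k(1-t_k)\le1/N$. Let $\|x\|=1$, and let $T_k$ rotate by a small angle $s$. If $k<N$, let $T_{k+1}$ rotate $y_{k+1}$ back to the ray through $x$. Let all other $T_j$ be the identity. Then $\|x-T_kx\|\sim s$, whereas $\|x\|^2-\|Wx\|^2\le s^2/N+O(s^4)$.

**Remark 3.7.** The admissibility assumption in Theorem 3.3 excludes only sweeps that diverge for some problem (1.1). If $E[\xi]<0$, identify $\mathbb R^2$ with $\mathbb C$ and take the resolvents $T_k=(1+is(L\xi)_k)^{-1}$. Then $V$ is multiplication by a complex number, and (2.3) gives $1-|V|^2=s^2E[\xi]+O(s^3)<0$ for small $s>0$.

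Our lower bounds do not cover adaptive or random coefficients, repeated evaluations within a sweep, or memory between sweeps. If the weights vary with $n$, as [9] permits, Theorem 3.1 applies to each step, but Theorem 3.3 is proved only for constant weights.
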